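\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\plimsup}{\operatorname{limsup}^{\PP^*}_{n}}

\title{On monotone bracketing and the Donsker theorem\\ for generalized empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: {\small We give a short, self-contained proof of Varron's bracketing Donsker theorem for randomly weighted empirical measures. We chain along a decreasing sequence of upper brackets. Every link is then a nonpositive function, whose centered sum has a subgaussian upper tail, and the adaptive truncation of the usual proofs is not needed. The argument covers signed weights and dispenses with Varron's condition linking their $\ell^1$ and $\ell^\infty$ norms. Ossiander's theorem for pointwise measurable classes is a special case.}

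\section{Introduction}
Throughout, $\X$ is a measurable space and functions on $\X$ are measurable. For a probability measure $Q$ on $\X$ we write $Q(f):=\int f\,dQ$, and $\|\cdot\|_{Q,r}$ for the norm of $L^r(Q)$. The norm of $\ell^r$ is $\|\cdot\|_r$, and $\ell^{1,+}$ is the cone of nonnegative elements of $\ell^1$. To weights $\bp=(p_i)_{i\in\N}\in\ell^1$ and independent variables $Y_i$ with law $Q$ we attach the process
\begin{equation}\label{Gp}
G_{\bp}(f):=\sum_{i\in\N}p_i\big(f(Y_i)-Q(f)\big),\qquad f\in L^1(Q).
\end{equation}
It is centered, and $\E\,G_\bp(f)^2\le\|\bp\|_2^2\,Q(f^2)$. The empirical process corresponds to $n$ weights equal to $n^{-1/2}$, the others being zero.

A bracket $[l,u]$ consists of the functions $f$ with $l\le f\le u$ everywhere. Let $N_r(\e,\FF,Q)$ be the least number of brackets with $\|u-l\|_{Q,r}\le\e$ that cover a class $\FF$, and put
\[
J(\delta,\FF,Q):=\int_0^\delta\sqrt{\log N_2(\e,\FF,Q)}\,d\e .
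\]
Ossiander \cite{Oss} showed that finiteness of this integral implies the central limit theorem for the empirical process. Varron \cite[Theorem 2]{V16} extended her theorem to processes of the form (\ref{Gp}) in which the weights are random and the law $Q$ depends on them. He had treated uniform entropy conditions in \cite{V14}.

The difficult step in these results is a maximal inequality. Bernstein's inequality is subgaussian only for functions whose supremum norm is small enough, and $L^2$ brackets do not control that norm. The established remedy is the adaptive truncation of Bass \cite{Bass} and Ossiander. One assigns a threshold to each scale and, separately for each function and each point of $\X$, stops the chain when the width of the bracket first exceeds the threshold. The thresholds are then tuned to balance the links against the remainders created by stopping. Versions of this device appear in \cite{AGOZ}, \cite[Lemma 19.34]{vdV}, \cite{Pol}, \cite[Section 2.7]{Tal} and \cite{GL}. The proof in \cite{V16} transposes that of \cite[Lemma 19.34]{vdV} to unequal weights, and relies on \cite{V14} to pass from equicontinuity to the limit theorem.

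One may ask: \textit{does the chain have to be truncated?} We show that \textit{it does not, provided that it moves in one direction}. If $g\le0$ and $\bp\in\ell^{1,+}$, then
\begin{equation}\label{idea}
\E\, e^{\lambda G_\bp(g)}\le e^{\lambda^2\|\bp\|_2^2Q(g^2)}\qquad\text{for all }\lambda>0,
\end{equation}
however large $|g|$ may be. Running minima of upper brackets give approximations $u_0\ge u_1\ge\cdots\ge f$, and (\ref{idea}) applies to every link $u_k-u_{k-1}$. Dudley's computation for Gaussian processes \cite{D67} therefore bounds $\sup_f G_\bp(f-u_0)$ from above. An upper bound is enough, because the class of increments that governs equicontinuity is symmetric. A single cut at a fixed level remains, and it concerns only the finitely many functions $u_0$.

The ingredients are known. The subgaussian lower tail of sums of nonnegative variables, which is (\ref{idea}), is classical; see Maurer \cite{Mau}. Nesting brackets by intersecting them is standard, and running minima of upper brackets were used for one-sided bounds by Shen and Wong \cite{SW}, together with adaptive truncation. Our contribution is the observation that the sign of the links makes that truncation unnecessary. We have not found it in the literature.

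The setting is fixed in \S\ref{frame} and the theorems are stated in \S\ref{results}. Two consequences are given in \S\ref{appl}, and the proofs in \S\ref{proofs}. The Appendix settles two points of measurability. No result of empirical process theory or Gaussian process theory is used. The only limit theorems we quote concern $\R^d$: the i.i.d.\ central limit theorem, L\'evy's continuity theorem, and the fact that weak convergence is uniform over $1$-Lipschitz functions bounded by $1$ \cite[Theorem 11.3.3]{RAP}.

\section{The mathematical framework}\label{frame}
\subsection{The underlying probability space}\label{space}
We keep the setting of \cite{V16}. For each $n\ge1$, $\bb_n=(\beta_{i,n})_{i\in\N}$ is a Borel random element of $\ell^1$ and $\{\mP_{n,\bp}:\bp\in\ell^1\}$ is a Markov kernel from $\ell^1$ to $\X$. Given $\bb_n=\bp$, the variables $Y_{i,n}$, $i\in\N$, are independent with law $\mP_{n,\bp}$. Their unconditional law is called $\mP_n$. All these variables are coordinates of the canonical product space.

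Stars indicate outer probability and outer expectation. If a property of $\bb_n$ fails with outer probability at most $\gamma$, then it holds throughout a Borel set $S\subset\ell^1$ with $\PP(\bb_n\notin S)\le\gamma$ (see the Appendix). For this reason we never need bracketing numbers to be measurable in $\bp$.

\subsection{Definition of $G_n$}
As in \cite{V16}, the class $\FF$ is pointwise measurable: each of its elements is the pointwise limit of a sequence from a fixed countable subclass $\FF_0$. Its envelope $F:=\sup_{f\in\FF}|f|$ is assumed to satisfy $\mP_n(F)<\infty$ for every $n$. Conditioning on $\bb_n$ shows that
\[
\sum_{i}|\beta_{i,n}|\big(F(Y_{i,n})+\mP_{n,\bb_n}(F)\big)<\infty\quad\text{almost surely}.
\]
Hence, outside a null set on which we put $G_n:=0$, the series
\[
G_n(f):=\sum_{i\in\N}\beta_{i,n}\big(f(Y_{i,n})-\mP_{n,\bb_n}(f)\big),\qquad f\in\FF,
\]
defines an element of the space $\ell^\infty(\FF)$ of bounded functions on $\FF$, with supremum norm $\|\cdot\|_\FF$. By dominated convergence, $G_n$ is the uniform limit as $M\to\infty$ of the same series formed with $f\one_{\{F\le M\}}$, so it is the process defined in \cite{V16}. For the same reason, $G_n(f_m)\to G_n(f)$ whenever $f_m\to f$ pointwise in $\FF$.

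\subsection{Definition of the limit processes}\label{limit}
A $Q$-bridge is a centered Gaussian process with covariance $Q(fg)-Q(f)Q(g)$. Call $Q$ \textit{regular} if $Q(F^2)<\infty$ and $J(\delta,\FF,Q)<\infty$ for some, hence every, $\delta\in(0,\infty)$.

The process $W_n$ is the mixture of the $\mP_{n,\bp}$-bridges over the law of $\bb_n$, each bridge being taken in its usual continuous version. Precisely, $W_n$ is an $\ell^\infty(\FF)$-valued map with measurable coordinates, defined jointly with a copy of $\bb_n$ that we denote by the same symbol. Given $\bb_n=\bp$ with $\mP_{n,\bp}$ regular, it is a $\mP_{n,\bp}$-bridge whose paths are continuous for $\|\cdot\|_{\mP_{n,\bp},2}$. Its value for other $\bp$ will play no role. A construction is given in the Appendix.

\section{Results}\label{results}
\subsection{A Glivenko--Cantelli theorem}
For completeness we include \cite[Theorem 1]{V16}, here with weights of arbitrary sign. Its proof is the classical one, and we claim no novelty for it.

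\begin{theo}\label{T1}
Suppose that $\lim_{M\to\infty}\limsup_n\mP_n(F\one_{\{F>M\}})=0$. Suppose also that $\|\bb_n\|_1$ and, for each $\e>0$, $N_1(\e,\FF,\mP_{n,\bb_n})$ are bounded in outer probability. If $\|\bb_n\|_2\to0$ in probability, then $\|G_n\|_\FF\to0$ in probability.
\end{theo}

\subsection{A Donsker theorem}
For real maps $Z_n$ put $\plimsup Z_n:=\inf\{a\in\R:\PP^*(Z_n\ge a)\to0\}$. Let $BL_1$ be the set of $1$-Lipschitz maps from $\ell^\infty(\FF)$ to $[-1,1]$.

\begin{theo}\label{T2}
Suppose that
\begin{align}
&\|\bb_n\|_2\to1\quad\text{and}\quad\|\bb_n\|_\infty\to0\quad\text{in probability},\label{A1}\\
&\lim_{M\to\infty}\limsup_{n\to\infty}\mP_n\big(F^2\one_{\{F>M\}}\big)=0,\label{A2}\\
&\lim_{\delta\to0}\ \plimsup J(\delta,\FF,\mP_{n,\bb_n})=0,\label{A3}
\end{align}
and that $\FF$ is totally bounded for a semimetric $\rho$ such that
\begin{equation}\label{A4}
\lim_{\eta\to0}\ \plimsup\sup_{f,g\in\FF,\ \rho(f,g)<\eta}\mP_{n,\bb_n}\big((f-g)^2\big)=0.
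\end{equation}
Then
\[
d_{BL}(G_n,W_n):=\sup_{B\in BL_1}\big|\E^*B(G_n)-\E^*B(W_n)\big|\longrightarrow0.
\]
\end{theo}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item Theorem 2 of \cite{V16} assumes (\ref{A1}), (\ref{A3}) and (\ref{A4}). It further requires either that $\FF$ be uniformly bounded, or that for some $r\in[2,\infty)$ condition (\ref{A2}) hold with $F^r$ in place of $F^2$ and
\begin{equation}\label{extra}
\|\bb_n\|_1\|\bb_n\|_\infty^{r-1}\ \text{ be bounded in probability}.
\end{equation}
Either alternative implies (\ref{A2}). Theorem \ref{T2} thus contains both assertions of that theorem.
\item Condition (\ref{extra}) is a real restriction. Take $n$ weights equal to $(2n)^{-1/2}$ and $2^n$ weights equal to $2^{-(n+1)/2}$. Then (\ref{A1}) holds, while (\ref{extra}) fails for every $r$. For finitely many deterministic weights, (\ref{extra}) can also be avoided through the bracketing theorem for triangular arrays \cite[Theorem 2.11.9]{VW}, which is proved by adaptive truncation.
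\end{enumerate}

\section{Applications}\label{appl}
\subsection{Ossiander's theorem with weights}
\begin{coro}\label{C1}
Let $\mP_0$ be regular, and let $\mP_{n,\bp}=\mP_0$ for all $n$ and $\bp$. Under (\ref{A1}), $G_n$ converges weakly in $\ell^\infty(\FF)$ to the $\mP_0$-bridge.
\end{coro}
With the weights of the empirical process, this is the theorem of \cite{Oss} for pointwise measurable classes.

\subsection{A maximal inequality for bounded classes}
The next bound is a form of the inequality for which \cite{V16} appeals to adaptive truncation.
\begin{coro}\label{C2}
Let $\bp\in\ell^{1,+}$ with $\|\bp\|_2=1$, and let $\HH$ be a countable class whose elements satisfy $|h|\le M$ and $\|h\|_{Q,2}\le\delta$, where $M,\delta\in(0,\infty)$. Then
\[
\E\sup_{h\in\HH}|G_\bp(h)|\le16\int_0^\delta\sqrt{\log\big(2N_2(\e,\HH,Q)\big)}\,d\e+M\|\bp\|_\infty\log\big(2N_2(\delta,\HH,Q)\big).
\]
\end{coro}

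\section{Proofs}\label{proofs}
\subsection{Proof of Theorem \ref{T1}}
Let $\bp\in\ell^{1,+}$, cover $\FF$ by $N$ brackets of $L^1(Q)$ size at most $\e$, and put $\tau f:=(-M)\vee(f\wedge M)$. If $f\in[l,u]$, then $|f-\tau f|\le(F-M)_+$ and
\[
G_\bp(\tau l)-\e\|\bp\|_1\le G_\bp(\tau f)\le G_\bp(\tau u)+\e\|\bp\|_1 .
\]
Each of the $2N$ variables $|G_\bp(\tau l)|$, $|G_\bp(\tau u)|$ has mean at most $M\|\bp\|_2$. Splitting a general $\bp\in\ell^1$ into its positive and negative parts, we obtain
\[
\E\|G_\bp\|_\FF\le4NM\|\bp\|_2+\|\bp\|_1\big(\e+2Q((F-M)_+)\big).
\]
Given $\gamma>0$, choose $R$ and then $N$ so that, for large $n$, each of the inequalities $\|\bb_n\|_1\le R$ and $N_1(\gamma/R,\FF,\mP_{n,\bb_n})\le N$ fails with outer probability at most $\gamma$. Conditioning on $\bb_n$ gives
\[
\E\big(\|G_n\|_\FF\wedge1\big)\le3\gamma+\E\big(4NM\|\bb_n\|_2\wedge1\big)+2R\,\mP_n((F-M)_+).
\]
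Let $n\to\infty$, then $M\to\infty$, then $\gamma\to0$. $\Box$

\subsection{Proof of Theorem \ref{T2}}
\subsubsection{Monotone chaining}
In the three lemmas below, $\bp$ and $Q$ are deterministic. The first is the usual bound for a finite maximum. It asks only that the functions be bounded \textit{from above}, and its last term vanishes when they are nonpositive.

\begin{lem}\label{finite}
Let $\bp\in\ell^{1,+}$ and $M\ge0$. If $h_j\le M$ and $\|h_j\|_{Q,2}\le\sigma$ for $j=1,\dots,m$, then
\[
\E\max_{j\le m}G_\bp(h_j)\le2\sigma\|\bp\|_2\sqrt{\log m}+M\|\bp\|_\infty\log m .
\]
\end{lem}
\noindent\textbf{Proof}: We may assume that $m\ge2$ and $s:=\sigma\|\bp\|_2>0$, since otherwise the left side is zero. Let $\lambda>0$ satisfy $\lambda M\|\bp\|_\infty\le1$. As $e^x\le1+x+x^2$ for all $x\le1$,
\[
\E\, e^{\lambda p_ih_j(Y_i)}\le\exp\big(\lambda p_iQ(h_j)+\lambda^2p_i^2\sigma^2\big).
\]
Independence and Fatou's lemma give $\E\, e^{\lambda G_\bp(h_j)}\le e^{\lambda^2s^2}$. By Jensen's inequality,
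\[
\E\max_{j\le m}G_\bp(h_j)\le\frac1\lambda\log\sum_{j\le m}\E\, e^{\lambda G_\bp(h_j)}\le\frac{\log m}{\lambda}+\lambda s^2 .
\]
Take $1/\lambda:=s/\sqrt{\log m}+M\|\bp\|_\infty$. $\Box$

\medskip
The next lemma is the main step.

\begin{lem}\label{chain}
Let $\bp\in\ell^{1,+}$, $\delta\in(0,\infty)$ and $H\in L^2(Q)$. Let $\HH$ be a countable class whose elements satisfy $h\le H$ and $\|h\|_{Q,2}\le\delta$, with $J(\delta,\HH,Q)<\infty$. Put $N_0:=N_2(\delta,\HH,Q)$. Then, for all $M\ge0$,
\[
\E\sup_{h\in\HH}G_\bp(h)\le16\|\bp\|_2J(\delta,\HH,Q)+M\|\bp\|_\infty\log N_0+\|\bp\|_2\sqrt{N_0}\,\|(H-M)_+\|_{Q,2}.
\]
\end{lem}
\noindent\textbf{Proof}: For $k\ge0$ let $\e_k:=2^{-k}\delta$, and cover $\HH$ by $m_k:=N_2(\e_k,\HH,Q)$ brackets of size at most $\e_k$; thus $m_0=N_0$. For $h\in\HH$ choose one of these brackets containing $h$, call its upper end $v_k(h)$, and set
\[
u_k=u_k(h):=\min\big(H,v_0(h),\dots,v_k(h)\big).
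\]
Then $u_0\ge u_1\ge\dots\ge h$ and $\|u_k-h\|_{Q,2}\le\e_k$. As $h$ ranges over $\HH$, the tuple $(u_0,\dots,u_k)$ takes at most $m_0\cdots m_k$ values. For $K\ge1$ write
\[
h=u_0+\sum_{k=1}^K(u_k-u_{k-1})+(h-u_K).
\]

\textit{The remainder.} Since $h-u_K\le0$ and the weights are nonnegative,
\[
G_\bp(h-u_K)\le\|\bp\|_1Q(u_K-h)\le\|\bp\|_1\e_K .
\]

\textit{The links.} We have $h-u_{k-1}\le u_k-u_{k-1}\le0$, so the $k$th link is nonpositive and has norm at most $2\e_k$. Lemma \ref{finite}, with upper bound $0$, gives
\[
\E\sup_hG_\bp(u_k-u_{k-1})\le4\|\bp\|_2\,\e_k\sqrt{\log(m_0\cdots m_k)} .
\]

\textit{The root.} Write $u_0=(u_0\wedge M)+(u_0-M)_+$. Lemma \ref{finite} applies to the first part, whose norm is at most $\|u_0\|_{Q,2}\le2\e_0$. The second part lies between $0$ and $(H-M)_+$, and for it we use $\E\max_jX_j\le(\sum_j\E X_j^2)^{1/2}$. Hence
\[
\E\sup_hG_\bp(u_0)\le4\|\bp\|_2\,\e_0\sqrt{\log m_0}+M\|\bp\|_\infty\log m_0+\|\bp\|_2\sqrt{m_0}\,\|(H-M)_+\|_{Q,2}.
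\]
Add these bounds and let $K\to\infty$. The result follows because
\[
\sum_{k\ge0}\e_k\sqrt{\log(m_0\cdots m_k)}\le\sum_{j\ge0}\sqrt{\log m_j}\sum_{k\ge j}\e_k=2\sum_{j\ge0}\e_j\sqrt{\log m_j}\le4J(\delta,\HH,Q).\quad\Box
\]

For a real function $\psi$ defined at least on $\FF_0$, put
\[
\osc_{Q,\delta}(\psi):=\sup\big\{|\psi(f)-\psi(g)|:\ f,g\in\FF_0,\ \|f-g\|_{Q,2}<2\delta\big\}.
\]

\begin{lem}\label{mod}
Let $Q$ be regular, $\delta\in(0,\infty)$, $J:=J(\delta,\FF,Q)$ and $N:=N_2(\delta,\FF,Q)$. For every $\bp\in\ell^1$, every $M\ge0$ and every $Q$-bridge $W$ indexed by $\FF_0$,
\begin{align}
\E\osc_{Q,\delta}(G_\bp)&\le96\|\bp\|_2J+8M\|\bp\|_\infty\log N+4N\|\bp\|_2\|(F-M)_+\|_{Q,2},\label{modG}\\
\E\osc_{Q,\delta}(W)&\le96J.\label{modW}
\end{align}
\end{lem}
\noindent\textbf{Proof}: The class $\HH:=\{f-g: f,g\in\FF_0,\ \|f-g\|_{Q,2}<2\delta\}$ is symmetric, so $\osc_{Q,\delta}(G_\bp)=\sup_{h\in\HH}G_\bp(h)$. If $f\in[l,u]$ and $g\in[l',u']$, then $f-g\in[l-u',u-l']$. Therefore $N_2(2\e,\HH,Q)\le N_2(\e,\FF,Q)^2$ and $J(2\delta,\HH,Q)\le2\sqrt2J\le3J$. Apply Lemma \ref{chain} to the positive and negative parts of $\bp$, with $(2\delta,2F,2M)$ in place of $(\delta,H,M)$. Adding the two bounds gives (\ref{modG}).

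Now use (\ref{modG}) with $m$ weights equal to $m^{-1/2}$, and restrict the supremum to a finite subset of $\FF_0$. As $m\to\infty$, the central limit theorem and Fatou's lemma for weak convergence show that the same finite maximum for $W$ has mean at most $96J+4N\|(F-M)_+\|_{Q,2}$. Let $M\to\infty$, and let the subset increase to $\FF_0$. This gives (\ref{modW}). $\Box$

\subsubsection{Reduction to finitely many functions}
By (\ref{A2}), after discarding finitely many $n$, the variables $F^2(Y_{1,n})$ are uniformly integrable. Fix $\e>0$. Choose $\delta>0$ by (\ref{A3}), and then $\eta>0$ by (\ref{A4}), so that there are Borel sets $S_n\subset\ell^1$ with $\PP(\bb_n\in S_n)\to1$ whose elements $\bp$ satisfy
\[
\|\bp\|_2\le2,\qquad\mP_{n,\bp}(F^2)<\infty,\qquad J(\delta,\FF,\mP_{n,\bp})\le\e,\qquad\sup_{\rho(f,g)<\eta}\|f-g\|_{\mP_{n,\bp},2}<2\delta .
\]
For such $\bp$ the law $\mP_{n,\bp}$ is regular. Moreover $N_2(\delta,\FF,\mP_{n,\bp})\le L:=\exp(\e^2/\delta^2)$, because the integrand defining $J$ is nonincreasing.

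Total boundedness provides $f_1,\dots,f_d\in\FF$ and a map $\pi:\FF\to\{f_1,\dots,f_d\}$ with $\rho(f,\pi f)<\eta$ for all $f$. Let $\Psi_n$ stand for either $G_n$ or $W_n$. Approximate $f$ and $\pi f$ pointwise by sequences from $\FF_0$. When $\bb_n\in S_n$, these sequences also converge in $L^2(\mP_{n,\bb_n})$, and the values of $\Psi_n$ converge along them. Thus
\[
\|\Psi_n-\Psi_n\circ\pi\|_\FF\le\osc_{\mP_{n,\bb_n},\delta}(\Psi_n)\qquad\text{on }\{\bb_n\in S_n\}.
\]
The right side is a countable supremum of random variables, so it is measurable. So is $B(\Psi_n\circ\pi)$ for $B\in BL_1$, being a continuous function of $(\Psi_n(f_j))_{j\le d}$. It follows that
\begin{align*}
D(\Psi_n)&:=\sup_{B\in BL_1}\big|\E^*B(\Psi_n)-\E B(\Psi_n\circ\pi)\big|\\
&\le2\PP(\bb_n\notin S_n)+\E\big(\one_{S_n}(\bb_n)\osc_{\mP_{n,\bb_n},\delta}(\Psi_n)\big).
\end{align*}
Condition on $\bb_n$. By (\ref{modG}), and Jensen's inequality for its last term,
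\[
D(G_n)\le2\PP(\bb_n\notin S_n)+192\e+8M(\log L)\,\E\big(\|\bb_n\|_\infty\wedge2\big)+8L\|(F-M)_+\|_{\mP_n,2}.
\]
Let $n\to\infty$ and then $M\to\infty$, using (\ref{A1}) and (\ref{A2}). For $W_n$ use (\ref{modW}) instead. We obtain
\begin{equation}\label{red}
\limsup_nD(G_n)\le192\e,\qquad\limsup_nD(W_n)\le96\e .
\end{equation}

\subsubsection{The finite-dimensional comparison}
It remains to compare $X_n:=(G_n(f_j))_{j\le d}$ with $Z_n:=(W_n(f_j))_{j\le d}$, which is the classical computation under Lindeberg's condition. Fix $t\in\R^d$ and put
\[
h:=\sum_{j\le d}t_jf_j,\qquad\xi_n:=h(Y_{1,n})-\mP_{n,\bb_n}(h),\qquad\sigma_n^2:=\E(\xi_n^2\mid\bb_n).
\]
We have $\xi_n^2\le2\|t\|_1^2\big(F^2(Y_{1,n})+\E(F^2(Y_{1,n})\mid\bb_n)\big)$. Conditional expectations preserve uniform integrability, so the $\xi_n^2$ are uniformly integrable and the $\sigma_n^2$ are bounded in probability.

For real $a$, Taylor's formula compares both $\E(e^{\ii a\xi_n}\mid\bb_n)$ and $e^{-a^2\sigma_n^2/2}$ with $1-a^2\sigma_n^2/2$, and shows that they differ by at most $a^2\E\big(\xi_n^2(1\wedge|a\xi_n|)\mid\bb_n\big)+a^4\sigma_n^4$. Take $a=\beta_{i,n}$, and use $|\prod z_i-\prod w_i|\le\sum|z_i-w_i|$ for numbers in the unit disc. This gives
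\[
\Big|\E\big(e^{\ii t\cdot X_n}\mid\bb_n\big)-e^{-\|\bb_n\|_2^2\sigma_n^2/2}\Big|
\le\|\bb_n\|_2^2\Big[\E\Big(\xi_n^2\big(1\wedge\|\bb_n\|_\infty|\xi_n|\big)\Bigm|\bb_n\Big)+\|\bb_n\|_\infty^2\sigma_n^4\Big].
\]
The variables $\xi_n^2(1\wedge\|\bb_n\|_\infty|\xi_n|)$ are uniformly integrable and tend to $0$ in probability, hence in $L^1$. By (\ref{A1}) we conclude that $\E(e^{\ii t\cdot X_n}\mid\bb_n)-e^{-\sigma_n^2/2}\to0$ in probability. On the other hand, $\E(e^{\ii t\cdot Z_n}\mid\bb_n)=e^{-\sigma_n^2/2}$ on $\{\bb_n\in S_n\}$. By bounded convergence,
\[
\E\, e^{\ii t\cdot X_n}-\E\, e^{\ii t\cdot Z_n}\to0\qquad\text{for every }t\in\R^d .
\]

The sequence $(Z_n)$ is tight, since $\E\big(W_n(f_j)^2\one_{S_n}(\bb_n)\big)\le\mP_n(F^2)$. Every subsequence therefore has a further subsequence along which $Z_n$ converges in law. By L\'evy's theorem, $X_n$ has the same limit along it. Hence $\E b(X_n)-\E b(Z_n)\to0$ uniformly over the maps $b:\R^d\to[-1,1]$ that are $1$-Lipschitz for the maximum norm. For $B\in BL_1$, the quantity $B(\psi\circ\pi)$ is such a function of $(\psi(f_j))_{j\le d}$. Together with (\ref{red}), this yields
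\[
\limsup_nd_{BL}(G_n,W_n)\le288\e .
\]
As $\e>0$ was arbitrary, Theorem \ref{T2} is proved. $\Box$

\subsection{Proof of Corollaries \ref{C1} and \ref{C2}}
For Corollary \ref{C1}, apply Theorem \ref{T2} with $\rho(f,g):=\|f-g\|_{\mP_0,2}$. Every $W_n$ then has the law of the $\mP_0$-bridge, which is carried by the separable Banach space of $\rho$-uniformly continuous functions on $\FF$. Convergence in $d_{BL}$ to that law is weak convergence.

For Corollary \ref{C2}, we may assume that the integral is finite. Apply Lemma \ref{chain} to $\HH\cup(-\HH)$ with $H\equiv M$. $\Box$

\section{Appendix: two points of measurability}
\textit{The Borel sets of \S\ref{space}.} Let $A\subset\ell^1$ satisfy $\PP^*(\bb_n\in A)\le\gamma$, and take an event $E\supset\{\bb_n\in A\}$ with $\PP(E)\le\gamma$. Let $\phi(\bp)$ be the probability of the section of $E$ at $\bb_n=\bp$, under the conditional law of the other coordinates. By Fubini's theorem for kernels, $\phi$ is Borel and $\E\phi(\bb_n)=\PP(E)$. Since $\phi=1$ on $A$, the Borel set $S:=\{\phi<1\}$ is disjoint from $A$, and $\PP(\bb_n\notin S)\le\gamma$.

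\medskip
\noindent\textit{The process $W_n$ of \S\ref{limit}.} Given $\bb_n=\bp$ with $\mP_{n,\bp}(F^2)<\infty$, draw a $\mP_{n,\bp}$-bridge indexed by the countable set $\FF_0$. The covariances are Borel in $\bp$, so these laws form a Markov kernel. Consider the event that $\mP_{n,\bb_n}(F^2)<\infty$ and that the path is bounded and uniformly continuous for $\|\cdot\|_{\mP_{n,\bb_n},2}$. It is measurable because $\FF_0$ is countable. On this event let $W_n$ be the continuous extension of the path to $\FF$, in which $\FF_0$ is dense. Elsewhere put $W_n:=0$.

If $f_m\in\FF_0$ and $f_m\to f$ pointwise, then $W_n(f)=\lim_mW_n(f_m)$, so every coordinate is measurable. If $Q=\mP_{n,\bp}$ is regular, then (\ref{modW}) shows that $\osc_{Q,\delta}$ of the path decreases almost surely to $0$ as $\delta\downarrow0$. As $\FF_0$ is totally bounded in $L^2(Q)$, the path is also bounded. The event above thus has conditional probability one. By $L^2$ convergence, the extension is a $Q$-bridge on all of $\FF$.

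\end{document}
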